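\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\simiid}{\overset{\mathrm{iid}}{\sim}}
\newcommand{\simind}{\overset{\mathrm{ind}}{\sim}}
\allowdisplaybreaks

\title{\bf The dimension of thinned Dirichlet processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many degrees of freedom a thinned dependent Dirichlet process leaves to a new group once many other groups are known. Under Bernoulli thinning, with retention probability $\pi$ and concentration parameter $\alpha$, the answer is the finite and generally fractional number $D=\alpha h(\pi)/\pi$, where $h$ is the binary entropy. The de Finetti measure of the groups has the same weak support as the Dirichlet process, but it has exact dimension $D$. Under this measure, every nondegenerate $d$-dimensional mean has a density if $d<D$ and is singular if $d\geq D$. For Gaussian mixtures with bounded component variances, the cumulative Bayes risk for $n$ observations from a new group is asymptotic to $(D/2)\log n$, as in a regular model with $D$ parameters. Under the hierarchical Dirichlet process it is of larger order. We also find how many earlier mixing distributions must be known for the risk to be logarithmic: there is a sharp threshold at $\log\log n/|\log(1-\pi)|$. Versions of these results are given for random retention probabilities.
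\end{abstract}

\section{Introduction}

Dependent nonparametric priors are used so that inference on one group of observations can benefit from the others. Many constructions are available, among them the dependent Dirichlet processes of \citet{Mac00} and the hierarchical Dirichlet process (HDP) of \citet{Teh06}; see \citet{Qui22} for a survey. The strength of the dependence is usually summarized by pairwise correlations, or by indices such as that of \citet{Cat24}. Less is known about its effect on the rate at which a group is learned. The closest work is \citet{Ngu16}, who shows that the HDP can improve the rate for one group from nonparametric to nearly parametric, for instance when the true common measure has finite support and the other groups supply enough data. \citet{Bax97} studies a similar question for finite-dimensional hierarchies through the mutual information between parameters and data. In a regular model with $k$ parameters this information grows like $(k/2)\log n$ \citep{Cla90}, and in general its growth is related to metric dimension \citep{Hau97}.

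We consider the thinned dependent Dirichlet process (thinned-DDP) of \citet{Dan25}. Let $W=(v_j,\theta_j)_{j\geq1}$ collect the independent variables $v_j\simiid\Beta(1,\alpha)$ and $\theta_j\simiid P_0$ from which \citet{Set94} builds a Dirichlet process (DP). We call $W$ the parent. Group $g$ retains the indices $j$ with $\ell_{j,g}=1$ and has distribution
\begin{equation}\label{eq:model}
p_g=\sum_{j\geq1}\omega_{j,g}\delta_{\theta_j},\qquad
\omega_{j,g}=\ell_{j,g}v_j\prod_{i<j}(1-\ell_{i,g}v_i).
\end{equation}
We use Bernoulli thinning. Independently of $W$,
\begin{equation}\label{eq:thin}
\pi_g\simiid\Lambda,\qquad \ell_{j,g}\mid\pi_g\simind\Bern(\pi_g),
\end{equation}
where $\Lambda$ is a distribution on $(0,1)$, possibly a point mass. \citet{Dan25} show that each $p_g$ is a DP, compute the pairwise correlations, and establish full weak support. These properties describe a few groups at a time. With many groups, however, the parent becomes known, and only a sequence of coin tosses distinguishes one group from another. How large is the model that remains for the next group?

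We show that it is finite-dimensional, and that a group with retention probability $\pi$ has dimension
\begin{equation}\label{eq:D}
D(\pi)=\frac{\alpha\,h(\pi)}{\pi},\qquad h(\pi)=-\pi\log\pi-(1-\pi)\log(1-\pi).
\end{equation}
This number decides which linear functionals of $p_g$ have a density across groups. It also replaces the number of parameters in the Bayes risk for a new group, although the parent and every group have infinitely many atoms. We then determine how many earlier groups are needed to reach this regime.

The geometric results concern random iterated function systems. \citet{Per06} study the maps $x\mapsto d_i+\lambda_iYx$ on the line, with a common random factor $Y$ at each level. They prove absolute continuity when the entropy exceeds the contraction rate, compute the dimension otherwise, and obtain singularity at the threshold for independent choices of the maps. \citet{Bak25} give finer regularity results for random Bernoulli convolutions. In higher dimensions, \citet{Jor07} use independent absolutely continuous translations at every node of the coding tree. Thinning produces a system outside these settings. One of its two maps is the identity, and a level may contain only one continuous random parameter, whatever the dimension. We follow the small-ball strategy of \citet{Per06} after conditioning on a sparse set of thinning variables. Conditioning on part of the coding sequence is used by \citet{Gal16} and \citet{Sag18} to produce a convolution structure. Here it produces runs of atoms common to two groups, and these supply the missing $d$-dimensional randomness.

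Section~\ref{sec:pop} describes the distribution of a group given the parent. Section~\ref{sec:risk} studies the risk for a new group. Section~\ref{sec:example} evaluates the results for the prior used by \citet{Dan25}. All proofs are in the Supplementary Material.

\section{The population law of a thinned-DDP}\label{sec:pop}

The atoms take values in a Borel subset $\Theta$ of a Euclidean space. Logarithms are natural, and $B(x,r)$ denotes a closed Euclidean ball. Given $W$, the measures $p_1,p_2,\ldots$ are iid.

\begin{definition}
The population law of the thinned-DDP in \eqref{eq:model}--\eqref{eq:thin} is the random probability measure $Q=\Pr(p_g\in\cdot\mid W)$. We write $Q_\pi$ when $\Lambda=\delta_\pi$.
\end{definition}

Thus $Q$ is the de Finetti measure of the groups. It is the almost sure weak limit both of their empirical distribution and of the predictive distribution of $p_{G+1}$ given $p_{1:G}=(p_1,\ldots,p_G)$. We study it first through linear functionals.

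\begin{definition}
A measurable function $F:\Theta\to\R^d$ is admissible if $\int\log(1+|F|)\,dP_0<\infty$ and the distribution of $F$ under $P_0$ is not concentrated on an affine hyperplane.
\end{definition}

The first condition is necessary and sufficient for the mean $M_g=\int F\,dp_g$ to exist \citep{Fei89}. The second excludes redundant coordinates. Let $\nu$ and $\nu_\pi$ be the distributions of the mean under $Q$ and $Q_\pi$. Their common expectation $\bar\nu$ is the classical distribution of a Dirichlet mean \citep{Cif90}. The local dimension of a measure $\lambda$ at $x$ is
\[
\dim(\lambda,x)=\lim_{r\downarrow0}\frac{\log\lambda(B(x,r))}{\log r},
\]
when the limit exists. The measure has exact dimension $s$ if this limit equals $s$ for $\lambda$-almost every $x$.

\begin{prop}\label{prop:means}
Let $\pi\in(0,1)$ and let $F:\Theta\to\R^d$ be admissible. Almost surely:
\begin{enumerate}
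\item[(i)] $\nu_\pi$ has exact dimension $\min\{d,D(\pi)\}$;
\item[(ii)] if $D(\pi)>d$, then $\nu_\pi$ has a Lebesgue density and is equivalent to $\bar\nu$;
\item[(iii)] if $D(\pi)\leq d$, then $\nu_\pi$ is singular with respect to Lebesgue measure.
\end{enumerate}
\end{prop}

The threshold does not depend on $P_0$, and depends on $F$ only through $d$. To interpret it, observe that describing the position of the next retained index takes $h(\pi)/\pi$ nats, while retaining it lowers the logarithm of the remaining stick by $1/\alpha$ on average. The ratio is $D(\pi)$. The main work is to show that different thinning sequences rarely give nearly equal means.

No smoothness of $F$ is needed. If $A_0,\ldots,A_d$ partition $\Theta$ into sets of positive $P_0$-measure, the result applies to $(p_g(A_1),\ldots,p_g(A_d))$. For example, let $\alpha=1$, $\pi=1/2$ and $d=2$. Across groups, each $p_g(A_i)$ then has a density, but the pair $(p_g(A_1),p_g(A_2))$ has a singular distribution of dimension $\log4\approx1.39$. Under the HDP, the same pair is Dirichlet distributed given the common measure.

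\subsection{Random retention probabilities}

Since $D'(\pi)=\alpha\pi^{-2}\log(1-\pi)$, the function $D$ decreases strictly from $\infty$ to $0$. Let $\pi_d^*$ solve $D(\pi_d^*)=d$. A mixture of singular measures can be absolutely continuous, so a smooth prior on $\pi_g$ might be expected to remove the singularity. The next result shows that it does not.

\begin{cor}\label{cor:random}
Let $\Lambda$ be arbitrary and let $F:\Theta\to\R^d$ be admissible. Almost surely, $\dim(\nu,M_g)=\min\{d,D(\pi_g)\}$, and the singular part of $\nu$ has mass exactly $\Lambda([\pi_d^*,1))$.
\end{cor}

Letting $d$ grow gives the dimension of the population law itself. When $\Theta=\R\times(0,\infty)$, write $\phi_\theta$ for the Gaussian density with parameter $\theta=(\mu,\sigma^2)$, and $\phi*p=\int\phi_\theta\,p(d\theta)$.

\begin{prop}\label{prop:Q}
Let $P_0$ be nonatomic. Let $\varrho$ be the total variation distance, the bounded Lipschitz distance or, when $\Theta=\R\times(0,\infty)$, the distance $\|\phi*p-\phi*p'\|_1$. Almost surely,
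\[
\lim_{r\downarrow0}\frac{\log Q\{p:\varrho(p,p_g)\leq r\}}{\log r}=D(\pi_g),
\]
and $Q$ has the same weak support as the DP with parameters $\alpha$ and $P_0$.
\end{prop}

Full weak support therefore survives conditioning on the parent, although $Q_\pi$ has finite dimension. The dimension also carries information that the pairwise correlation does not. For fixed $\pi$, the correlation is $\pi(\alpha+1)/(\alpha+2-\pi)$ \citep{Dan25}. As $\alpha\to\infty$ it increases to $\pi$, while $D(\pi)$ diverges.

\section{Learning a new group}\label{sec:risk}

Let $\star$ label a new group. Its observations $y_\star=(y_{1,\star},\ldots,y_{n,\star})$ are conditionally iid from $f_\star$. We consider direct sampling, where $f_g=p_g$, and Gaussian mixtures, where $f_g=\phi*p_g$. Given background information $V$, the cumulative Bayes risk under logarithmic loss is
\[
L_n(V)=\sum_{i=1}^n\E\,\KL\bigl(f_\star\,\big\|\,\Pr(y_{i,\star}\in\cdot\mid V,y_{1,\star},\ldots,y_{i-1,\star})\bigr)=I(f_\star;y_\star\mid V).
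\]
Here $\KL$ is the Kullback--Leibler divergence, $I$ is mutual information, and expectations are under the model. We take $V$ to be the parent, the distributions $p_{1:G}$ of $G$ earlier groups, or samples $y_{1:G}$ of size $n$ from each of them. More background information lowers the risk, so
\[
L_n(W)\leq L_n(p_{1:G})\leq L_n(y_{1:G}).
\]

\subsection{Known parent}

The quantity $L_n(W)$ is the part of the risk that no amount of borrowing can remove. Put $\bar D=\int D\,d\Lambda$. This is finite if and only if $\E\log(1/\pi_g)<\infty$, which holds for every beta prior.

\begin{prop}\label{prop:risk}
Let $P_0$ be nonatomic and $\bar D<\infty$. As $n\to\infty$:
\begin{enumerate}
\item[(i)] under direct sampling, $L_n(W)\sim\bar D\log n$;
\item[(ii)] for Gaussian mixtures, $\bar D/2+o(1)\leq L_n(W)/\log n\leq\bar D+o(1)$;
\item[(iii)] for Gaussian mixtures such that, under $P_0$, $\sigma$ is bounded above and $\mu^2+|\log\sigma|$ is integrable,
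\[
L_n(W)\sim\frac{\bar D}{2}\log n.
\]
\end{enumerate}
\end{prop}

In case (iii), a new group costs as much as a regular model with $\bar D$ parameters. The constant doubles under direct sampling because atoms are then detected down to weight $n^{-1}$, rather than $n^{-1/2}$. For an HDP Gaussian mixture with nonatomic $P_0$, the risk divided by $\log n$ diverges even when the common measure is known; see the end of Section~\ref{sec:proofrisk}. Each risk is computed under its own prior, so this compares the variation that the two models allow between groups.

\subsection{Finitely many earlier groups}

In this subsection we consider Gaussian mixtures and assume the following.
\begin{enumerate}
\item[(A)] Under $P_0$, the conditional distribution of $\mu$ given $\sigma$ has a density, and $\log(1+|\mu|)+|\log\sigma|$ is integrable. Moreover, $\E[\pi_g^{-1}]<\infty$.
\end{enumerate}
Let $\zeta_G=\prod_{g\leq G}(1-\pi_g)$ be the proportion of indices that no earlier group retains.

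\begin{prop}\label{prop:threshold}
Assume {\rm(A)}, and let $G=G(n)$ and $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\E[\zeta_G]\log n\to0$, then $L_n(p_{1:G})=L_n(W)+o(\log n)$.
\item[(ii)] If $\zeta_G\log n\to\infty$ in probability, then $L_n(p_{1:G})/\log n\to\infty$.
\end{enumerate}
\end{prop}

No fixed number of earlier groups gives a logarithmic risk. If $\E|\log(1-\pi_g)|<\infty$, the law of large numbers shows that the number needed is of order $\log\log n$. For a fixed retention probability the two conditions match, and Propositions~\ref{prop:risk} and~\ref{prop:threshold} give the following.

\begin{cor}\label{cor:threshold}
Assume {\rm(A)} with $\Lambda=\delta_\pi$, and write $G=\log\log n/|\log(1-\pi)|+a_n$. Then
\[
\frac{L_n(p_{1:G})}{L_n(W)}\longrightarrow
\begin{cases}1&\text{if }a_n\to+\infty,\\ \infty&\text{if }a_n\to-\infty.\end{cases}
\]
\end{cor}

When the earlier groups are known only through samples, a number of them polylogarithmic in $n$ is enough.

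\begin{prop}\label{prop:data}
Assume {\rm(A)} and $\E[\pi_g^{-s}]<\infty$ for some $s>1$. There is a constant $C$ such that, for all $n\geq2$ and $G\geq1$,
\[
0\leq L_n(y_{1:G})-L_n(W)\leq C\left\{1+\frac{(\log n)^2}{G^{1-1/s}}\right\}.
\]
\end{prop}

For fixed $\pi$ and any $\epsilon>0$, it follows that $L_n(y_{1:G})\sim L_n(W)$ when $G\geq(\log n)^{1+\epsilon}$. Proposition~\ref{prop:threshold}(ii) shows that at least order $\log\log n$ samples are necessary. We do not close the gap between these two bounds.

\section{An example}\label{sec:example}

If $\Lambda=\Beta(a,b)$ with $a>1$, and $\psi$ is the digamma function, direct integration gives
\[
\bar D=\alpha\left[\psi(a+b)-\psi(a)+\frac{b}{a-1}\{\psi(a+b)-\psi(b+1)\}\right].
\]
\citet{Dan25} use $\alpha=1$, $\Lambda=\Beta(3,3)$ and a normal-inverse gamma base measure. For this prior $\bar D=35/24$, so a group has on average fewer than one and a half degrees of freedom given the parent. Corollary~\ref{cor:random} gives the following rounded values.
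\begin{center}
\begin{tabular}{lccc}
\hline
Dimension $d$ of the mean&1&2&3\\
\hline
Critical probability $\pi_d^*$&0.648&0.309&0.127\\
Mass of the singular part of $\nu$&0.24&0.82&0.98\\
\hline
\end{tabular}
\end{center}

Assumption (A) holds, and Proposition~\ref{prop:data} applies for every $s\in(1,3)$. Hence $L_n(y_{1:G})\sim L_n(W)$ once $G\geq(\log n)^{3/2+\epsilon}$. If the inverse gamma distribution is truncated above at any finite level, this risk is asymptotic to $(35/48)\log n$. Without truncation, all limit points of $L_n(W)/\log n$ lie in $[35/48,35/24]$, and we have not determined the exact constant.

\clearpage
\appendix
\numberwithin{equation}{section}

\begin{center}
{\Large\bf Supplementary Material for\\[3pt] ``The dimension of thinned Dirichlet processes''}
\end{center}

\section{Proofs of the results in Section~\ref{sec:pop}}

We drop the group label and write
\[
X_j=F(\theta_j),\qquad R_j=\prod_{i\leq j}(1-\ell_iv_i),\qquad \Pi_j=\prod_{i\leq j}\pi^{\ell_i}(1-\pi)^{1-\ell_i}.
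\]
A superscript $(j)$ means that an object is built from the indices larger than $j$ only. The variables $e_j=-\log(1-v_j)$ are iid exponential with rate $\alpha$. Hence, almost surely,
\begin{equation}\label{eq:lln}
j^{-1}\log R_j\to-\pi/\alpha,\qquad j^{-1}\log\Pi_j\to-h(\pi).
\end{equation}
Admissibility gives $\log(1+|X_j|)=o(j)$ almost surely, so the series $M=\sum_j\ell_jv_jR_{j-1}X_j$ converges absolutely.

We use two facts about a finite measure $\lambda$ on $\R^d$ \citep[Theorem~2.12]{Mat95}. First, $r^{-d}\lambda(B(x,r))$ has a finite limit as $r\downarrow0$ for Lebesgue-almost every $x$. Second, $\lambda$ is absolutely continuous if the lower limit is finite for $\lambda$-almost every $x$. We also use the following standard comparison.

\begin{lemma}\label{lem:compare}
Let $\lambda$ and $\lambda'$ be probability measures on $\R^d$. For $\lambda'$-almost every $x$ and all large $i$, we have $\lambda(B(x,2^{-i}))\leq i^2\lambda'(B(x,2^{1-i}))$.
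\end{lemma}

\begin{proof}
If $|x-z|\leq r$, then $B(z,r)\subseteq B(x,2r)$. Therefore
\[
\int\frac{\lambda(B(x,r))}{\lambda'(B(x,2r))}\,\lambda'(dx)
=\int\!\!\int_{B(z,r)}\frac{\lambda'(dx)}{\lambda'(B(x,2r))}\,\lambda(dz)\leq1.
\]
Apply Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:means}}

\emph{Step 1: windows.}
The support of the distribution of $X_1$ contains $d+1$ affinely independent points. Taking preimages of small balls around them, we obtain sets $C_0,\ldots,C_d$ of positive $P_0$-measure and a constant $c_0>0$ such that
\[
\bigl|\det\bigl(F(t_1)-F(t_0),\ldots,F(t_d)-F(t_0)\bigr)\bigr|\geq c_0
\quad\text{whenever }t_i\in C_i\text{ for all }i.
\]
Fix an integer $N>d+1$. For $k\geq0$, block $k$ is $\{kN+1,\ldots,(k+1)N\}$. Its last $d+1$ indices form its \emph{window}, and its other indices are \emph{free}. For a window $\{j,\ldots,j+d\}$ put
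\[
w_i=v_{j+i}\prod_{0\leq a<i}(1-v_{j+a}),\qquad
\rho=1-\sum_{i=0}^dw_i,\qquad Z=\sum_{i=0}^dw_iX_{j+i}.
\]
Call the window \emph{good} if $\rho\in[1/4,1/2]$ and, for $i=0,\ldots,d$, both $\ell_{j+i}=1$ and $\theta_{j+i}\in C_i$. Windows are good independently, with the same positive probability. A good window contributes $R_{j-1}Z$ to $M$ and multiplies the remaining stick by $\rho$.

The density of $(w_0,\ldots,w_d)$ is
\[
\alpha^{d+1}\rho^{\alpha-1}\prod_{i=0}^{d-1}(1-w_0-\cdots-w_i)^{-1}.
\]
Given $\rho\in[1/4,1/2]$, the last product lies in $[1,4^d]$, and $(w_1,\ldots,w_d)$ ranges over a simplex of volume at least $2^{-d}/d!$. Its conditional density is thus at most $8^dd!$. Moreover,
\[
Z=(1-\rho)X_j+\sum_{i=1}^dw_i(X_{j+i}-X_j).
\]
Let $\mathcal G$ be the $\sigma$-field generated by $\ell$, all the $\theta_j$, the values of $\rho$ for all windows, and the $v_j$ with $j$ outside the good windows. Every $R_{kN}$ is $\mathcal G$-measurable. Given $\mathcal G$, the vectors $Z$ of the good windows are independent and have densities bounded by $8^dd!/c_0$.

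\medskip\noindent
\emph{Step 2: separation of stick lengths.}
Let $J_k$ consist of the indices larger than $kN$ that precede the first good window after $kN$. It contains the free indices of block $k$ and meets no good window. Define the $\mathcal G$-measurable variable
\[
\Delta_k=\min_{A,A'\subseteq J_k,\ A\neq A'}\Bigl|\prod_{j\in A}(1-v_j)-\prod_{j\in A'}(1-v_j)\Bigr|.
\]
We claim that, almost surely, all the $\Delta_k$ are positive and
\begin{equation}\label{eq:sep}
\log(1/\Delta_k)=O((\log k)^2).
\end{equation}
Positivity holds because the $v_j$ are independent and have densities. For a large constant $C$, the Borel--Cantelli lemma gives $|J_k|\leq m_k:=\lceil C\log k\rceil$ for all large $k$. Consider $e_{kN+1},\ldots,e_{kN+m_k}$. The difference between their sums over two distinct subsets has a density bounded by $\alpha$. Outside an event of probability $2\alpha k^{-2}$, all these differences therefore have absolute value at least $4^{-m_k}k^{-2}$. Outside an event of probability $m_kk^{-2}$, each of the $m_k$ variables is at most $2\alpha^{-1}\log k$. Both exceptional probabilities are summable. Since $e^{-x}-e^{-x'}\geq e^{-x'}(x'-x)$ for $x<x'$, eventually
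\[
\Delta_k\geq4^{-m_k}k^{-2}\exp(-2\alpha^{-1}m_k\log k).
\]
This proves \eqref{eq:sep}.

\medskip\noindent
\emph{Step 3: small balls.}
Let $\eta$ be the restriction of $\ell$ to the windows, and let $\nu^\eta$ be the conditional distribution of $M$ given $(W,\eta)$. Obtain $\ell'$ from $\ell$ by resampling all free coordinates independently, and let $M'$ be the corresponding mean. Then
\[
\nu^\eta(B(M,r))=\Pr(|M'-M|\leq r\mid W,\ell).
\]
Almost surely $\ell'\neq\ell$. Given $\mathcal G$, the probability that they first differ in block $k$ is at most $\Pi_k^\circ$, the product of $\pi^{\ell_j}(1-\pi)^{1-\ell_j}$ over the free indices $j\leq kN$.

Condition on $\mathcal G$ and on such an $\ell'$. Let $Z$ belong to the first good window after $kN$. Both sequences retain every good window, so
\[
M-M'=R_{kN}(u-u')Z+Y,\qquad
u=\prod_{j\in J_k}(1-\ell_jv_j),\quad u'=\prod_{j\in J_k}(1-\ell'_jv_j).
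\]
Here $Y$ is determined by $\mathcal G$, $\ell'$ and the vectors of the other good windows, and is thus conditionally independent of $Z$. Also $|u-u'|\geq\Delta_k$. By Step~1, there is a constant $c_1\geq1$ such that the conditional probability of $|M-M'|\leq r$ is at most
\[
\min\Bigl\{1,c_1\Bigl(\frac{r}{R_{kN}\Delta_k}\Bigr)^d\Bigr\}
\leq c_1\Bigl(\frac{r}{R_{kN}\Delta_k}\Bigr)^s,\qquad 0<s\leq d.
\]
Summing over $k$ gives
\begin{equation}\label{eq:ball}
\E\bigl[r^{-s}\nu^\eta(B(M,r))\mid\mathcal G\bigr]\leq c_1\sum_{k\geq0}\Pi_k^\circ(R_{kN}\Delta_k)^{-s}.
\end{equation}
By the strong law and \eqref{eq:sep}, the logarithm of the $k$th summand, divided by $k$, tends to $-(N-d-1)h(\pi)+sN\pi/\alpha$. If $s<D(\pi)$, this limit is negative for large $N$. The right side of \eqref{eq:ball}, which does not depend on $r$, is then almost surely finite.

Take $r=2^{-i}$ in \eqref{eq:ball}, multiply by $i^{-2}$ and sum over $i$. This shows that $\nu^\eta(B(M,2^{-i}))=O(i^22^{-is})$ almost surely. Given $(W,\eta)$, the point $M$ has distribution $\nu^\eta$, so Lemma~\ref{lem:compare} applies with $\lambda=\nu_\pi$ and $\lambda'=\nu^\eta$. Letting $s$ increase to $\min\{d,D(\pi)\}$, we obtain
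\begin{equation}\label{eq:lower}
\liminf_{r\downarrow0}\frac{\log\nu_\pi(B(M,r))}{\log r}\geq\min\{d,D(\pi)\}\quad\text{almost surely}.
\end{equation}

If $D(\pi)>d$, we may take $s=d$. The conditional Fatou lemma applied to \eqref{eq:ball} gives $\liminf_i2^{id}\nu^\eta(B(M,2^{-i}))<\infty$ almost surely. Hence $\nu^\eta$ is almost surely absolutely continuous, and so is its average $\nu_\pi$ over $\eta$.

\medskip\noindent
\emph{Step 4: equivalence.}
Let $D(\pi)>d$, and let $q(W,x)$ be a jointly measurable density of $\nu_\pi$. Then $\bar q(x)=\E q(W,x)$ is a density of $\bar\nu$. Discarding the first index shows that $\nu_\pi\geq(1-\pi)\nu_\pi^{(1)}$. For almost every $x$ we therefore have, up to a null event,
\[
\{q(W^{(1)},x)>0\}\subseteq\{q(W,x)>0\}.
\]
The two events have equal probability, so they are almost surely shift invariant. By ergodicity this probability is zero or one, and it is one exactly when $\bar q(x)>0$. Fubini's theorem completes the proof of (ii).

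\medskip\noindent
\emph{Step 5: upper bound and singularity.}
Fix $\epsilon\in(0,1)$ and set
\[
E_j=\bigl\{|M^{(j)}|\leq C,\ \nu_\pi^{(j)}(B(0,C))\geq1/2\bigr\},
\]
with $C$ so large that $\Pr(E_0)\geq1-\epsilon$. By considering thinning sequences that agree with $\ell$ up to index $j$, we see that
\begin{equation}\label{eq:cyl}
\nu_\pi(B(M,2CR_j))\geq\Pi_j/2\quad\text{on }E_j.
\end{equation}
By the ergodic theorem, the ratio of successive indices at which $E_j$ occurs tends to one. For small $r$, choose two such successive indices $j<j'$ with $2CR_{j'}\leq r<2CR_j$. By \eqref{eq:lln} and \eqref{eq:cyl},
\[
\frac{\log\nu_\pi(B(M,r))}{\log r}\leq\frac{\log(\Pi_{j'}/2)}{\log(2CR_j)}\longrightarrow D(\pi).
\]
The upper limit is also at most $d$, by Lemma~\ref{lem:compare} with $\lambda$ standard Gaussian and $\lambda'=\nu_\pi$. Together with \eqref{eq:lower}, this proves (i).

Now let $D(\pi)\leq d$. The random walk $\log\Pi_j-d\log R_j$ has nondegenerate steps with finite variance and mean $d\pi/\alpha-h(\pi)\geq0$. It is therefore almost surely unbounded above. Let $j_a$ be its first passage time above the integer $a$. The variables after this stopping time have their original distribution, so $\Pr(E_{j_a})\geq1-\epsilon$. With probability at least $1-\epsilon$, infinitely many of the events $E_{j_a}$ occur, and then \eqref{eq:cyl} gives
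\[
\limsup_{r\downarrow0}r^{-d}\nu_\pi(B(M,r))=\infty.
\]
As $\epsilon$ is arbitrary, this holds almost surely. Thus $\nu_\pi$ is concentrated on a Lebesgue-null set, which proves (iii). \qed

\subsection{Proof of Corollary~\ref{cor:random}}

Condition on $\pi_g=\pi$, where $\pi$ is in the support of $\Lambda$. The lower bound on the local dimension follows from \eqref{eq:lower} and Lemma~\ref{lem:compare}, with $\lambda=\nu$ and $\lambda'=\nu_\pi$. For the upper bound, fix $\epsilon>0$. Choose a neighborhood $O$ of $\pi$ on which $\pi'/\pi$ and $(1-\pi')/(1-\pi)$ are at least $e^{-\epsilon}$. Let $\nu_O$ be the average of $\nu_{\pi'}$ under $\Lambda(\cdot\mid O)$, and define $E_j$ as in Step~5 with $\nu_O^{(j)}$ in place of $\nu_\pi^{(j)}$. Then
\[
\nu(B(M,2CR_j))\geq\Lambda(O)e^{-\epsilon j}\Pi_j/2\quad\text{on }E_j.
\]
The argument of Step~5 bounds the upper local dimension by $D(\pi)+\epsilon\alpha/\pi$. The bound $d$ holds $\nu$-almost everywhere by Lemma~\ref{lem:compare}. This proves the first assertion.

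Split $\nu=\int\nu_\pi\,\Lambda(d\pi)$ into three parts. The part with $\pi<\pi_d^*$ is absolutely continuous, by Proposition~\ref{prop:means}(ii) and Fubini's theorem. The part with $\pi=\pi_d^*$ is singular by Proposition~\ref{prop:means}(iii). By the first assertion, the part with $\pi>\pi_d^*$ is concentrated on $\{x:\dim(\nu,x)<d\}$. This set is Lebesgue-null, because $r^{-d}\nu(B(x,r))\to\infty$ on it. \qed

\subsection{Proof of Proposition~\ref{prop:Q}}

\begin{lemma}\label{lem:test}
Let $P_0$ be nonatomic on $\R\times(0,\infty)$. For every $d$ there is a measurable $\xi:\R\to\R^d$, with $|\xi|\leq1$, such that $F(\theta)=\int\xi\phi_\theta$ is admissible.
\end{lemma}

\begin{proof}
Consider the functions $\theta\mapsto\int_{-\infty}^x\phi_\theta$ for rational $x$. Suppose that their span in $L^\infty(P_0)$ has finite dimension $a$. Then any $a+1$ Gaussian distribution functions with parameters outside a fixed null set are linearly dependent. This is impossible, since distinct Gaussian distributions are linearly independent \citep{Yak68}. We can therefore choose $x_1,\ldots,x_d$ so that the corresponding functions and the constant function are linearly independent. Take $\xi(y)=d^{-1/2}(\ind_{\{y\leq x_i\}})_{i\leq d}$.
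\end{proof}

For each of the three distances and every $d$, there is an admissible $F:\Theta\to\R^d$ with
\[
\Bigl|\int F\,dp-\int F\,dp'\Bigr|\leq C\varrho(p,p').
\]
For the third distance, use Lemma~\ref{lem:test}. For the first two, take $d+1$ disjoint balls centered in the support of $P_0$, and use bounded Lipschitz bump functions on $d$ of them. Corollary~\ref{cor:random} shows that the lower limit in the proposition is at least $\min\{d,D(\pi_g)\}$, for every $d$.

Conversely, two thinning sequences that agree up to $j$ give measures at distance at most $2R_j$. With $O$ as in the preceding proof,
\[
Q\{p:\varrho(p,p_g)\leq2R_j\}\geq\Lambda(O)e^{-\epsilon j}\Pi_j.
\]
By \eqref{eq:lln}, and since $\epsilon$ is arbitrary, the upper limit is at most $D(\pi_g)$.

Finally, let $\mathcal O$ be a weakly open set of probability measures. Since $Q_\pi\geq(1-\pi)Q_\pi^{(1)}$, positivity of $Q^{(1)}(\mathcal O)$ implies positivity of $Q(\mathcal O)$. As in Step~4, the event $\{Q(\mathcal O)>0\}$ has probability zero or one. It has probability one exactly when $\E Q(\mathcal O)$, the DP probability of $\mathcal O$, is positive. Apply this to a countable base of the weak topology. \qed

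\section{Proofs of the results in Section~\ref{sec:risk}}

We write $H$ for Shannon entropy. Constants $C$ do not depend on $n$ or $G$. The next lemma collects standard information inequalities; for bounds similar to (a) and (b), see \citet{Hau97}.

\begin{lemma}\label{lem:info}
Let $U$ be discrete, and suppose that $y=(y_1,\ldots,y_n)$ is iid from $f$ given $(f,V,U)$.
\begin{enumerate}
\item[(a)] If the distribution $\hat f$ is a function of $(V,U)$, then
\[
I(f;y\mid V)\leq H(U\mid V)+n\,\E\,\KL(f\|\hat f).
\]
\item[(b)] Let $\xi$ take values in the unit ball of $\R^d$, let $M=\int\xi\,df$, and let $\nu_V$ be the distribution of $M$ given $V$. With $t_n=n^{-1/2}\log n$,
\[
I(f;y\mid V)\geq-2-\E\log\min\bigl\{1,\ \nu_V(B(M,t_n))+e^{-(\log n)^2/2}\bigr\}.
\]
\item[(c)] If $S=(S_1,\ldots,S_m)$ has positive integer entries and $A$ is an event, then
\[
H(S\ind_A)\leq h(\Pr(A))+\sum_{i=1}^m\E\bigl[\ind_A\log\{S_i(S_i+1)\}\bigr].
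\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the chain rule gives $I(f;y\mid V)\leq H(U\mid V)+I(f;y\mid V,U)$. The last term is the smallest expected divergence of $f^{\otimes n}$ from a distribution determined by $(V,U)$, and $\hat f^{\otimes n}$ is one such distribution.

For (b), put $\hat M=n^{-1}\sum_i\xi(y_i)$, so that $n\E|\hat M-M|^2\leq1$. Apply the variational inequality $\KL(\lambda\|\nu_V)\geq\int u\,d\lambda-\log\int e^u\,d\nu_V$ to the distribution $\lambda$ of $M$ given $(V,y)$, with $u(x)=-n|x-\hat M|^2$. Since $|x-\hat M|^2\geq|x-M|^2/2-|\hat M-M|^2$, we get
\[
I(f;y\mid V)\geq I(M;y\mid V)\geq-2-\E\log\int e^{-n|x-M|^2/2}\,\nu_V(dx).
\]
Split the integral at $|x-M|=t_n$.

For (c), condition on $\ind_A$. On $A$, apply Gibbs' inequality with the reference probabilities $\prod_i\{s_i(s_i+1)\}^{-1}$.
\end{proof}

We omit the label $\star$ when no confusion can arise. Let $T_1<T_2<\cdots$ be the indices retained by the new group, with $T_0=0$. Put $\tau_i=T_i-T_{i-1}$ and $r_m=R_{T_m}$. Given $\pi$, the gaps $\tau_i$ are iid geometric with mean $1/\pi$ and entropy $h(\pi)/\pi$. Since $\bar D<\infty$, Jensen's inequality gives $\E\log\tau_1<\infty$, and hence $H(\tau_1)<\infty$. The gaps are stationary and their tail determines $\pi$, so
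\begin{equation}\label{eq:rate}
m^{-1}H(\tau_{1:m})\longrightarrow H(\tau_1\mid\tau_2,\tau_3,\ldots)=H(\tau_1\mid\pi)=\bar D/\alpha.
\end{equation}
Lemma~\ref{lem:info}(c) and uniform integrability show that
\begin{equation}\label{eq:rare}
H(\tau_{1:m}\ind_A)=o(m)\quad\text{whenever }m\to\infty\text{ and }\Pr(A)\to0.
\end{equation}

The variables $v_{T_i}$ are iid $\Beta(1,\alpha)$ and independent of $(\pi,\ell)$. With probability tending to one, the first $m$ of them exceed $m^{-2}$. Also $\omega_{T_i}\geq r_mv_{T_i}$ for $i\leq m$. Thus, if $m\sim t\alpha\log n$ with $t>0$,
\begin{equation}\label{eq:weights}
r_m=n^{-t+o_P(1)},\qquad \min_{i\leq m}\omega_{T_i}\geq n^{-t+o_P(1)}.
\end{equation}
Finally, set $m^*=\lceil\log n/\log(1+1/\alpha)\rceil$, so that $\E r_{m^*}\leq1/n$.

\subsection{Proof of Proposition~\ref{prop:risk}}\label{sec:proofrisk}

\emph{Upper bounds.}
Define $f^{[m]}$ by keeping the weights of $f$ up to index $T_m$ and giving weight $r_m/\{i(i+1)\}$ to the atom $\theta_{T_m+i}$, for $i\geq1$. This distribution is a function of $(W,\tau_{1:m})$. Under either sampling scheme, the data processing inequality gives
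\begin{equation}\label{eq:tail}
\KL(f\|f^{[m]})\leq r_m\Xi_m,\qquad
\Xi_m=\sum_{i\geq1}\frac{\omega_{T_m+i}}{r_m}\log\{i(i+1)\}.
\end{equation}
The variable $\Xi_m$ is independent of $r_m$ and distributed as $\Xi_0$. The numbers $\E[\omega_i\mid\pi]$ form a geometric distribution with mean $(1+\alpha)/\pi$, so Jensen's inequality gives $\E\Xi_0<\infty$.

Let $m\sim t\alpha\log n$. Suppose that some distribution $\tilde f$, determined by $(W,\tau_{1:m})$, satisfies $n\KL(f\|\tilde f)\to0$ in probability. Put $A=\{n\KL(f\|\tilde f)>1\}$ and $U=(\tau_{1:m},\tau_{1:m^*}\ind_A)$. Apply Lemma~\ref{lem:info}(a) with $\hat f=\tilde f$ off $A$ and $\hat f=f^{[m^*]}$ on $A$. By \eqref{eq:rate}, \eqref{eq:rare} and \eqref{eq:tail},
\begin{equation}\label{eq:upper}
L_n(W)\leq H(\tau_{1:m})+H(\tau_{1:m^*}\ind_A)+1+\E\Xi_0=\{t\bar D+o(1)\}\log n.
\end{equation}
By \eqref{eq:weights} and \eqref{eq:tail}, we may take $\tilde f=f^{[m]}$ for any $t>1$. This proves the upper bounds in (i) and (ii).

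For (iii), we show that any $t>1/2$ is allowed. Let $\bar\sigma$ be the essential supremum of $\sigma$ under $P_0$. Choose $c$ so that $\Theta_0=\{|\mu|\leq c,\ 3\bar\sigma^2/4\leq\sigma^2\leq\bar\sigma^2\}$ has positive mass. For $\sigma\leq\bar\sigma$ and $\theta_0=(\mu_0,\sigma_0^2)\in\Theta_0$,
\[
\int\frac{\phi_\theta^2}{\phi_{\theta_0}}
=\frac{\sigma_0^2}{\sigma\sqrt{2\sigma_0^2-\sigma^2}}\exp\left\{\frac{(\mu-\mu_0)^2}{2\sigma_0^2-\sigma^2}\right\}
\leq C\sigma^{-1}e^{C\mu^2}=:b(\theta)^2.
\]
By assumption, $\log(1+b)$ is $P_0$-integrable. Write $f=(1-r_m)\tilde f+r_mf^{(T_m)}$, where $\tilde f$ is the normalized mixture of the first $m$ retained components. Let $J$ be the first retained index with $\theta_J\in\Theta_0$. With probability tending to one, $J\leq T_m$, and then $\tilde f\geq\omega_J\phi_{\theta_J}$. Bounding $\KL$ by the chi-squared divergence and using Minkowski's inequality, we obtain
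\[
\KL(f\|\tilde f)\leq r_m^2\int\frac{(f^{(T_m)})^2}{\tilde f}
\leq\frac{r_m^2}{\omega_J}\left(\int b\,dp^{(T_m)}\right)^2.
\]
The last integral is an almost surely finite Dirichlet mean whose distribution does not depend on $m$. For $t>1/2$, \eqref{eq:weights} now gives $n\KL(f\|\tilde f)\to0$ in probability. Thus \eqref{eq:upper} proves the upper bound in (iii).

\medskip\noindent
\emph{Lower bounds.}
For Gaussian mixtures, take $\xi$ from Lemma~\ref{lem:test} and apply Lemma~\ref{lem:info}(b) with $V=W$. Corollary~\ref{cor:random} and Fatou's lemma give
\[
\liminf_n\frac{L_n(W)}{\log n}\geq\frac12\,\E\min\{d,D(\pi)\}.
\]
Letting $d\to\infty$ completes (ii) and (iii).

Under direct sampling, take $m\sim t\alpha\log n$ with $0<t<1$. Let $A$ be the event that one of the first $m$ retained atoms is absent from the sample. By \eqref{eq:weights}, $\Pr(A)\to0$. The atoms of the parent are distinct, so off $A$ the $m$ smallest indices represented in the sample are $T_1,\ldots,T_m$. Hence $\tau_{1:m}$ is a function of $(W,y,\tau_{1:m}\ind_A)$. It follows from \eqref{eq:rate} and \eqref{eq:rare} that
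\[
L_n(W)\geq I(\tau_{1:m};y\mid W)\geq H(\tau_{1:m})-H(\tau_{1:m}\ind_A)=\{t\bar D+o(1)\}\log n.
\]
Letting $t\uparrow1$ proves (i). \qed

\medskip
We also justify the comparison with the HDP. Proposition~\ref{prop:means}(ii), with $\pi$ small, shows that every admissible Dirichlet mean has a density, whatever the base measure. The common measure of an HDP has infinitely many atoms drawn independently from $P_0$, so the function in Lemma~\ref{lem:test} is almost surely admissible for it. Given the common measure, the mean of a group therefore has local dimension $d$. Lemma~\ref{lem:info}(b) and Fatou's lemma bound the risk below by $\{d/2+o(1)\}\log n$, for every $d$.

\subsection{Proof of Proposition~\ref{prop:threshold}}

For $V=p_{1:G}$ or $V=y_{1:G}$, the chain rule and conditional independence given $W$ yield
\begin{equation}\label{eq:excess}
L_n(V)=L_n(W)+I(W;y_\star\mid V).
\end{equation}
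We bound the last term by describing the relevant part of the parent. The first lemma gives the cost of describing one component.

\begin{lemma}\label{lem:round}
Assume {\rm(A)} and $n\geq2$. There is a discrete function $(\hat v_j,\hat\theta_j)$ of $(v_j,\theta_j)$ with entropy at most $C\log n$, such that its values at $T_1,\ldots,T_{m^*}$ determine a density $\hat f$ with $n\E\,\KL(f\|\hat f)\leq C$.
\end{lemma}

\begin{proof}
Round $\log\{v_j/(1-v_j)\}$ and $\log\sigma_j$ down to multiples of $1/n$, and then round $\mu_j$ down to a multiple of $\hat\sigma_j/n$. An integer variable $S$ has entropy at most $C+2\E\log(1+|S|)$, so (A) gives the entropy bound. Taylor expansion gives
\[
\KL(\Bern(v_j)\|\Bern(\hat v_j))+\KL(\phi_{\theta_j}\|\phi_{\hat\theta_j})\leq Cn^{-2}.
\]
Let $f_0=\phi*P_0$. Lemma~\ref{lem:info}(a), applied to one observation from $\phi_{\theta_1}$ with a fixed rounding, shows that $\E\,\KL(\phi_{\theta_1}\|f_0)<\infty$.

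Build $\hat f$ by stick-breaking from the first $m^*$ retained rounded components, and give the remaining mass to $f_0$. The chain rule for the successive stick-breaking choices, together with data processing and convexity, gives
\[
\KL(f\|\hat f)\leq Cm^*n^{-2}+\sum_{j>T_{m^*}}\omega_j\KL(\phi_{\theta_j}\|f_0).
\]
The sum has expectation at most $C\E r_{m^*}\leq C/n$.
\end{proof}

The measures $p_{1:G}$ do not come with the order of their atoms in the parent. The second lemma shows that this order is cheap to describe. Call an index $j$ \emph{seen} if some group $g\leq G$ retains it. Set $c_j=0$ if $j$ is unseen. Otherwise, let $c_j$ be the rank of $\theta_j$ among the atoms of $\sum_{g\leq G}p_g^{(j-1)}$, in decreasing order of mass, with ties broken lexicographically.

\begin{lemma}\label{lem:order}
Let $P_0$ be nonatomic. For every integer $T$, the pair $(p_{1:G},c_{1:T})$ determines $(v_j,\theta_j)$ for all seen $j\leq T$. Moreover, $H(c_{1:T}\mid p_{1:G})\leq T\varepsilon_G$, where $\varepsilon_G=H(c_1\mid p_{1:G})\to0$ as $G\to\infty$.
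\end{lemma}

\begin{proof}
The atoms are distinct and
\[
p_g^{(j-1)}=\ell_{j,g}v_j\delta_{\theta_j}+(1-\ell_{j,g}v_j)p_g^{(j)}.
\]
Thus $(p_{1:G}^{(j-1)},c_j)$ determines $p_{1:G}^{(j)}$. If $j$ is seen, it also determines $\theta_j$ and $v_j=\max_gp_g^{(j-1)}(\{\theta_j\})$. The first assertion follows by induction. The chain rule and stationarity give
\[
H(c_{1:T}\mid p_{1:G})\leq\sum_{j\leq T}H(c_j\mid p_{1:G}^{(j-1)})=T\varepsilon_G.
\]

Put $\bar p_G=G^{-1}\sum_{g\leq G}p_g$ and $\bar\pi=\E\pi_g$. Call an atom of $\bar p_G$ \emph{flat} if all its nonzero masses under $p_1,\ldots,p_G$ are equal. The atom $\theta_1$ is flat as soon as index $1$ is seen. For each $j\geq2$, almost surely some group gives $\theta_j$ mass $v_j$ and another gives it mass $(1-v_1)v_j$. So $\theta_j$ is not flat for large $G$. By the strong law, for every $J$,
\[
\bar p_G(\{\theta_1\})\to v_1\bar\pi,\qquad \bar p_G(\{\theta_j:j>J\})\to\E[R_J\mid W].
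\]
The second limit is smaller than the first when $J$ is large. Hence, almost surely, $\theta_1$ is the unique heaviest flat atom for all large $G$.

Let $A_G$ be the event that this description of $\theta_1$ fails. Then $\Pr(A_G)\to0$ and $\varepsilon_G\leq H((c_1+1)\ind_{A_G})$. The count $N_G=\sum_{g\leq G}\ell_{1,g}$ is binomial with parameters $(G,\bar\pi)$ and independent of $v_1$. The rank of an atom is at most the reciprocal of its mass, so $c_1\leq2G/\{v_1(N_G+1)\}$. Therefore
\[
\E\sqrt{c_1}\leq(2/\bar\pi)^{1/2}\,\E v_1^{-1/2}<\infty,
\]
uniformly in $G$. The variables $\log(c_1+2)$ are thus uniformly integrable, and Lemma~\ref{lem:info}(c) gives $\varepsilon_G\to0$.
\end{proof}

\noindent
\emph{Proof of (i).}
Since $\E\zeta_G=(1-\bar\pi)^G$, the hypothesis implies $G\to\infty$. The sequence $\ell_\star$ is independent of $(W,p_{1:G})$, so
\[
I(W;y_\star\mid p_{1:G})\leq I(W;y_\star\mid p_{1:G},\ell_\star)=I(f_\star;y_\star\mid p_{1:G},\ell_\star).
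\]
Let $T=T_{m^*}$, which is a function of $\ell_\star$ and has mean $m^*\E[\pi_\star^{-1}]$. Let $U$ consist of $c_{1:T}$ and the rounded components at the unseen indices among $T_1,\ldots,T_{m^*}$. The expected number of these indices is $m^*\E\zeta_G$, and their positions are independent of $W$. By Lemmas~\ref{lem:round} and~\ref{lem:order}, $\hat f$ is a function of $(p_{1:G},\ell_\star,U)$, and
\[
H(U\mid p_{1:G},\ell_\star)\leq m^*\E[\pi_\star^{-1}]\,\varepsilon_G+Cm^*\E[\zeta_G]\log n=o(\log n).
\]
Lemma~\ref{lem:info}(a) and \eqref{eq:excess} prove (i).

\medskip\noindent
\emph{Proof of (ii).}
Fix $d$, and let $j_1<\cdots<j_d$ be the first $d$ unseen indices retained by the new group. Take $m=\lfloor\alpha\log n/5\rfloor$. Given the retention probabilities, the number of unseen indices among $T_1,\ldots,T_m$ is binomial with parameters $(m,\zeta_G)$. It tends to infinity in probability. By \eqref{eq:weights},
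\begin{equation}\label{eq:private}
\Pr\Bigl(\min_{i\leq d}\omega_{j_i}\geq n^{-1/4}\Bigr)\to1.
\end{equation}
The atoms $\theta_{j_1},\ldots,\theta_{j_d}$ are iid from $P_0$ and independent of the weights, the thinning variables and the other atoms. Write $\bm\mu$ and $\bm\sigma$ for their vectors of means and standard deviations.

Take $\xi(y)=d^{-1/2}(\sin ay)_{a=1}^d$. Then $F(\theta)=\int\xi\phi_\theta$ has coordinates $d^{-1/2}e^{-a^2\sigma^2/2}\sin a\mu$. The derivative of $M=\sum_j\omega_jF(\theta_j)$ with respect to $\bm\mu$ is $\Gamma\,\mathrm{diag}(\omega_{j_1},\ldots,\omega_{j_d})$, where
\[
\Gamma_{ai}=d^{-1/2}a\,e^{-a^2\sigma_{j_i}^2/2}\cos(a\mu_{j_i}).
\]
For fixed $\bm\sigma$, the determinant of $\Gamma$ is a trigonometric polynomial in $\bm\mu$. It is not identically zero, because the coefficient of $\prod_i\cos(i\mu_{j_i})$ is nonzero. By (A), $\Gamma$ is almost surely invertible. Choose $c>0$ so that its smallest singular value is at least $2c$ with probability at least $3/4$.

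The matrix $\Gamma$ is Lipschitz in $\bm\mu$, uniformly in $\bm\sigma$. Partition $\R^d$ into congruent cubes on each of which it varies by at most $c$ in operator norm, and let $K$ be the cube containing $\bm\mu$. Neither $c$ nor the partition depends on $n$. Suppose that the singular value bound and the event in \eqref{eq:private} both hold. Integrating the derivative along a segment then gives
\begin{equation}\label{eq:bilip}
|M(\bm\mu')-M(\bm\mu)|\geq cn^{-1/4}|\bm\mu'-\bm\mu|,\qquad \bm\mu'\in K.
\end{equation}

Let $V$ consist of $K$, all the thinning variables including $\ell_\star$, and all of $W$ except $\bm\mu$. It determines $p_{1:G}$, so $L_n(p_{1:G})\geq I(f_\star;y_\star\mid V)$. The conditional distribution $\lambda$ of $\bm\mu$ given $V$ depends only on $(\bm\sigma,K)$ and has a density. Hence $Y=\sup_{r>0}r^{-d}\lambda(B(\bm\mu,r))$ is almost surely finite, with a distribution that does not depend on $n$. For large $n$, \eqref{eq:bilip} shows that, with probability at least $1/2$,
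\[
\nu_V(B(M,t_n))\leq Y\bigl(c^{-1}n^{-1/4}\log n\bigr)^d\leq n^{-d/5}.
\]
Lemma~\ref{lem:info}(b) gives $\liminf_nL_n(p_{1:G})/\log n\geq d/10$. Since $d$ is arbitrary, (ii) follows. \qed

\subsection{Proof of Proposition~\ref{prop:data}}

By \eqref{eq:excess} and exchangeability,
\[
L_n(y_{1:g})-L_n(W)=I(W;y_{g+1}\mid y_{1:g}).
\]
The left side is nonincreasing in $g$. Summing over $g=0,\ldots,G-1$ and using the independence of $W$ and $\ell_{1:G}$, we obtain
\[
G\{L_n(y_{1:G})-L_n(W)\}\leq I(W;y_{1:G})\leq I(W;y_{1:G}\mid\ell_{1:G}).
\]
Let $T^*$ be the largest, over $g\leq G$, of the $m^*$th index retained by group $g$. Let $U=(\hat v_j,\hat\theta_j)_{j\leq T^*}$. Together with $\ell_{1:G}$, it determines the approximation $\hat f_g$ of Lemma~\ref{lem:round} for every group. The argument of Lemma~\ref{lem:info}(a), applied to the product of the $G$ sampling distributions, gives
\[
I(W;y_{1:G}\mid\ell_{1:G})\leq H(U\mid\ell_{1:G})+\sum_{g=1}^Gn\,\E\,\KL(f_g\|\hat f_g)\leq C\,\E[T^*]\log n+CG.
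\]
Finally, $\E\tau_1^s\leq C\E[\pi^{-s}]<\infty$, so Minkowski's inequality yields
\[
\E T^*\leq\bigl(G\,\E T_{m^*}^s\bigr)^{1/s}\leq G^{1/s}m^*(\E\tau_1^s)^{1/s}\leq CG^{1/s}\log n.
\]
Combining the last three displays and dividing by $G$ completes the proof. \qed

\end{document}
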